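# Optimality of Maximum Likelihood Among Estimators That Obey the Laws of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of functionals of discrete distributions when the estimator must satisfy the same inequalities as the functional. The Maximum Likelihood Estimator (MLE) does so automatically. It is known to be suboptimal on large alphabets, where the best estimators do as well with $n$ samples as the MLE does with $n\ln n$. We show that this gain cannot be reconciled with the inequalities.

Suppose that an entropy estimator never reports a negative conditional entropy or conditional mutual information, and that it attains the parametric rate on alphabets of size $\sqrt n$. We prove that on *every* sample, from any alphabet, it exceeds the empirical entropy by at most $O(\ln^4 n/\sqrt n)$. Up to this term, the MLE therefore has the smallest root mean squared error in the class at *every* distribution, with leading constant one.

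If only the data processing inequality is required, the minimax squared error on $S$ symbols is of order $\ln^2(1+S/n)+\ln^2S/n$ for all $S$ and $n$, which is the risk of the MLE. The analogous statement holds for power sums. Finally, for *every* bounded convex functional, each rate polynomially slower than the parametric one that is attained by convex estimators, such as variational or linearly smoothed ones, is also attained by the MLE, with no logarithmic loss.

## I. Introduction

Estimates of information measures are seldom used one at a time. They are subtracted to form mutual informations, compared across quantizations, and maximized over sets of features. These uses rely on the inequalities that the measures satisfy. Our two main examples are the Shannon entropy and the power sum of a distribution $P=(p_1,\dots,p_S)$,
$$
H(P)=\sum_{i=1}^S-p_i\ln p_i,\qquad F_\alpha(P)=\sum_{i=1}^Sp_i^\alpha .
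$$

Given $n$ i.i.d. samples with empirical distribution $P_n$, the MLE of $F(P)$ is $F(P_n)$. Jiao, Venkat, Han and Weissman [1] determined its worst case risk for $H$ and $F_\alpha$. For entropy the risk is of order $S^2/n^2+\ln^2S/n$ when $n\gtrsim S$. One can do better: order $S/\ln S$ samples suffice [4], and the minimax risk has $S^2/(n\ln n)^2$ as its first term [2], [3]. This is called *effective sample size enlargement*.

Many natural corrections of the MLE miss the enlargement. This was shown for the Miller–Madow and jackknife estimators by Paninski [5], for two uses of the Dirichlet prior in [1], for jackknife and bootstrap corrections of fixed order in [10], and for estimators based on compression in [11]. Each of these arguments uses the specific form of the estimator. McAllester and Stratos [12] proved a limitation of another kind, for distribution-free lower confidence bounds. This leaves two questions. Why do such different methods stop at the same rate? Can one have the enlargement and keep the inequalities?

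The main contribution of this paper is to show that the inequalities themselves force the performance of the MLE. We prove this at three levels.

- Under Shannon's inequalities, the MLE is optimal at each distribution, including the leading constant, up to a nearly parametric term.
- Under the data processing inequality alone, the rates computed in [1] are the minimax rates.
- Under convexity, the MLE is rate-optimal for arbitrary convex functionals, which need not be additive, symmetric or smooth.

The first result is a statistical relative of the theorem of Aczél, Forte and Ng [13], who characterized the combinations of the Shannon and Hartley entropies by additivity and subadditivity. Here the sample size is fixed, additivity is not assumed, and the only calibration is mean squared accuracy on small alphabets. The other two results extend the link between estimation and positive linear operators drawn in [1]. Berens and DeVore [14] showed that the Bernstein operator is extremal among linear operators preserving convexity of all orders. We find a similar phenomenon for nonlinear estimators in unbounded dimension. That a monotonicity requirement can move a statistical threshold is known in community detection [15].

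Section II defines the classes of estimators, and Section III states the results. Section IV explains the methods. Sections V and VI contain the proofs, and the lemmas are proved in the appendices.

## II. Preliminaries

Let $\mathcal M_S$ be the set of distributions on $S$ symbols. By sufficiency, we take estimators to be functions of $P_n$. The worst case risk of the MLE satisfies [1, Theorems 1 and 3]
$$
\sup_{P\in\mathcal M_S}\mathbb E_P\big(F(P_n)-F(P)\big)^2\lesssim
\begin{cases}
\ln^2(1+S/n)+\ln^2S/n, & F=H,\\
S^2/n^{2\alpha}+S^{2-2\alpha}/n, & F=F_\alpha,\ 0<\alpha<1,\\
n^{-2(\alpha-1)}+1/n, & F=F_\alpha,\ \alpha>1.
\end{cases}\tag{1}
$$
It is also shown there that $\mathsf{Var}(H(P_n))\lesssim\ln^2n/n$.

*Shannon's inequalities.* Think of the data as a table with $n$ rows. A *column* is any sequence of $n$ symbols. Its *blocks* are the sets of rows that share a symbol, and its *profile* is the multiset of block sizes. We write $(X,Y)$ for the column of pairs and $H_n(X)$ for the empirical entropy of $X$.

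**Definition 1.** Let $\hat H$ be a real function of the profile, and put $\hat H(X|Y)=\hat H(X,Y)-\hat H(Y)$. We say that $\hat H$ *obeys Shannon's inequalities* if it vanishes on constant columns and, for all columns $X,Y,Z$,
$$
\hat H(X|Y)\ge0,\qquad \hat H(X|Y,Z)\le\hat H(X|Z).
$$

These are the polymatroid axioms [25]. They imply $\hat H(X)\le\sum_j\hat H(Y_j)$ whenever $X$ is a function of $(Y_1,Y_2,\dots)$.

*Data processing.*

**Definition 2.** An estimator $T$ of $H$, or of $F_\alpha$ with $\alpha<1$, *obeys data processing* on $S$ symbols if applying a map $g:\{1,\dots,S\}\to\{1,\dots,S\}$ to all observations never increases $T$. For $\alpha>1$ we require that it never decreases $T$.

This class is large. Writing $X_i$ for the counts, it contains the following entropy estimators.

- Every estimator $c-\sum_i(X_i/n)G(X_i)$ with $G$ nondecreasing. Examples are the MLE, the Miller–Madow estimator [6], Grassberger's estimator [8], and the jackknife [7], for which $G(j)=j\ln j-(j-1)\ln(j-1)$.
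- Every symmetric concave function of $P_n$, since $(a,b)$ is a convex combination of $(a+b,0)$ and $(0,a+b)$. Both Dirichlet estimators of [1] are of this type. For the Bayes estimator this follows from the convexity of $x\psi(x+1)$.
- The shrinkage estimator $H(\lambda U_S+(1-\lambda)P_n)$ of [9], where $U_S$ is uniform. Its data-driven weight $\lambda$ is a nonincreasing function of $\|P_n\|_2$, and merging symbols increases this norm.

*Convexity.* Let $\mathcal M$ be the set of finitely supported distributions on an arbitrary alphabet.

**Definition 3.** An estimator is *convex* if it equals $T(P_n)$ for a convex function $T:\mathcal M\to\mathbb R$, which may depend on $n$.

Examples are all variational estimators $\sup_g\{\mathbb E_{P_n}g-\mathrm{pen}_n(g)\}$ with a deterministic penalty, and the plug-in of any affine smoothing of $P_n$ into a convex functional. Concave estimators are defined in the same way.

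*Notation.* We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on $\alpha$ and are otherwise universal, unless we say so. We write $h$ for the binary entropy function, $\mathsf B(n,p)$ for the binomial law, and $a\wedge b=\min\{a,b\}$.

## III. Main results

### A. Estimating $H(P)$ under Shannon's inequalities

**Theorem 1.** Let $n\ge8$, let $\hat H$ obey Shannon's inequalities, and put
$$
\varepsilon^2=\sup_{P\in\mathcal M_{\lceil\sqrt n\rceil}}\mathbb E_P\big(\hat H-H(P)\big)^2 .
$$
Then every column $Z$, on any alphabet, satisfies
$$
\hat H(Z)\le H_n(Z)+C\Big(\varepsilon\ln n+\frac{\ln^4n}{\sqrt n}\Big).\tag{2}
$$

Alphabets of size $\sqrt n$ lie in the classical regime. By (1), any estimator that is rate-optimal there has $\varepsilon\lesssim\ln n/\sqrt n$. Since the MLE is biased downward, (2) leaves almost no room for bias correction.

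**Corollary 1.** Suppose that $\hat H$ obeys Shannon's inequalities and $\varepsilon\le A\ln^3n/\sqrt n$. Then for every $S$ and every $P\in\mathcal M_S$,
$$
\sqrt{\mathbb E_P\big(\hat H-H(P)\big)^2}\ \ge\ \sqrt{\mathbb E_P\big(H(P_n)-H(P)\big)^2}-C(1+A)\frac{\ln^4n}{\sqrt n}.
$$
In particular, if $A$ is fixed and $S\gg\sqrt n\ln^4n$, the worst case risk of $\hat H$ on $\mathcal M_S$ is at least $1-o(1)$ times that of the MLE.

The estimator $(1+n^{-1/2})H_n$ shows that the remainder in (2) is optimal up to a power of $\ln n$.

**Remark 1.** The proof invokes the inequalities $O(\ln n)$ times. If each holds only up to an additive error $v$, then (2) holds with $\varepsilon+v$ in place of $\varepsilon$. Thus an estimator with $\varepsilon$ as in Corollary 1 that corrects the MLE upward by $\beta\gg\ln^4n/\sqrt n$ must, on some table, report a conditional entropy or conditional mutual information below $-c\beta/\ln n$.

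**Remark 2.** Theorem 1 concerns one rule applied to all columns. It does not prevent a joint adjustment of the estimates for a list of variables fixed in advance.

### B. Estimating $H(P)$ and $F_\alpha(P)$ under data processing

Let $R_{\mathsf{DP}}(F)$ be the infimum of $\sup_{P\in\mathcal M_S}\mathbb E_P(T-F(P))^2$ over estimators $T$ that obey data processing. They may depend on $S$ and $n$.

**Theorem 2.** For all $S\ge2$ and $n\ge1$:

1. For entropy,
$$R_{\mathsf{DP}}(H)\asymp\ln^2\Big(1+\frac Sn\Big)+\frac{\ln^2S}n.$$
2. For $0<\alpha<1$,
$$R_{\mathsf{DP}}(F_\alpha)\asymp S^{2-2\alpha}\Big[\Big(1\wedge\frac Sn\Big)^{2\alpha}+\frac1n\Big].$$
3. For $\alpha>1$ and $S\ge n$,
$$R_{\mathsf{DP}}(F_\alpha)\asymp n^{-2(\alpha-1)}+n^{-1}.$$

The MLE attains each rate. The same rates are minimax among concave estimators (convex ones if $\alpha>1$), symmetric or not.

The lower bound applies at once to every estimator listed in Section II. It also applies to both Dirichlet estimators with an arbitrary parameter vector. Table I compares the rates with the unconstrained ones.

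| | All estimators [2], [3] | Under data processing (Theorem 2), and the MLE [1] |
|---|---|---|
| $H$ | $\frac{S^2}{(n\ln n)^2}+\frac{\ln^2S}n$ | $\frac{S^2}{n^2}+\frac{\ln^2S}n$ |
| $F_\alpha$, $0<\alpha\le\frac12$ | $\frac{S^2}{(n\ln n)^{2\alpha}}$ | $\frac{S^2}{n^{2\alpha}}$ |
| $F_\alpha$, $\frac12<\alpha<1$ | $\frac{S^2}{(n\ln n)^{2\alpha}}+\frac{S^{2-2\alpha}}n$ | $\frac{S^2}{n^{2\alpha}}+\frac{S^{2-2\alpha}}n$ |
| $F_\alpha$, $1<\alpha<\frac32$ | $(n\ln n)^{-2(\alpha-1)}$ | $n^{-2(\alpha-1)}$ |
| $F_\alpha$, $\alpha\ge\frac32$ | $n^{-1}$ | $n^{-1}$ |

*Table I. Minimax squared error rates, in the ranges of $S$ and $n$ given in [1, Table I].*

### C. Estimating convex functionals

For a functional $F$ on $\mathcal M$, let $R_{\mathsf{MLE}}(n)$ be the worst case squared error of $F(P_n)$. Let $R_{\mathsf{cvx}}(n)$ be the minimax squared error among convex estimators. If $F$ is convex, then $R_{\mathsf{cvx}}\le R_{\mathsf{MLE}}$. The next theorem is a converse. Concave functionals are covered by a change of sign.

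**Theorem 3.** Let $F:\mathcal M\to\mathbb R$ be bounded and convex, and let $0\le\theta<1$.

1. For all $n$,
$$
R_{\mathsf{MLE}}(n)\le C_\theta\max_{1\le k\le n}\Big(\frac kn\Big)^\theta R_{\mathsf{cvx}}(k).
$$
2. For each $A\ge1$ there is a constant $C=C(\theta,A)$ with the following property. If $j^\theta R_{\mathsf{MLE}}(j)\le Ak^\theta R_{\mathsf{MLE}}(k)$ for all $j\le k\le Cn$, then
$$
R_{\mathsf{cvx}}(n)\ge R_{\mathsf{MLE}}(n)/C.
$$

The constants depend neither on $F$ nor on the alphabet.

**Corollary 2.** Let $n^\theta r(n)$ be nondecreasing for some $0\le\theta<1$. If convex estimators of a bounded convex functional have risk at most $r(n)$ for all $n$, then the MLE has risk at most $C_\theta r(n)$ for all $n$.

For example, let $F(P)$ be the Wasserstein distance $W_1$ from $P$ to the uniform law on $[0,1]^d$, with $d\ge3$ fixed. Then $R_{\mathsf{MLE}}(n)\asymp n^{-2/d}$. The upper bound follows from $\mathbb EW_1(P_n,P)\lesssim n^{-1/d}$ [16, Proposition 1] and bounded differences. The lower bound holds because every measure on $n$ points is at distance $\gtrsim n^{-1/d}$ from the uniform law. Theorem 3 gives $R_{\mathsf{cvx}}(n)\asymp n^{-2/d}$. So the logarithmic gain left open by the lower bounds of [16], [17] is not available to any convex estimator.

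**Remark 3.** Some regularity in $n$ is needed in part 2. Take $S=n$ and $F(P)=n^{-1}\sum_i(1-p_i)^n$. The fraction of unseen symbols is a convex unbiased estimator with variance $O(1/n)$, while the MLE has bias of constant order at the uniform distribution. We make no claim for $\theta=1$.

## IV. Fundamental ideas of our analysis

### A. From typical samples to all samples

The hypothesis of Theorem 1 controls $\hat H$ only on typical samples from small alphabets. We transfer this control to an arbitrary column in two steps.

First we merge blocks of nearly equal size in pairs. Shannon's inequalities bound the effect of all these simultaneous merges through a single ternary column. After $O(\ln n)$ rounds the alphabet is small.

The resulting column is not typical, and replacing it with a nearby typical one would cost about $n^{-1/4}$. Instead we cut its rows into two halves, each of which looks like an i.i.d. sample. The main work is to find such a cut that $\hat H$ regards as independent of the column.

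### B. Lower bounds

The usual route to a minimax lower bound is to find two hypotheses whose samples cannot be told apart. This cannot give the rate of the MLE, since better estimators exist. We look instead for two hypotheses whose samples are *ordered*, while the values of the functional are ordered the other way.

**Lemma 1.** Suppose that $\mathbb E(T_i-a_i)^2\le R$ for $i=0,1$ and $\mathbb P(T_0\le T_1)\ge3/4$. Then $a_0-a_1\le3\sqrt R$.

*Proof.* On the event $T_0\le T_1$ we have $a_0-a_1\le(a_0-T_0)+(T_1-a_1)$. Hence $\frac34(a_0-a_1)_+^2\le4R$. ∎

The ordered samples come from the following construction. Fix integers $K\ge768$ and $1\le m\le Kn$, and put
$$
t=\frac m{Kn},\qquad M=\frac{8m}{K^2},\qquad w_j=\frac{32K}{m}\Big(\frac M{\lceil j/2\rceil}\Big)^{1/3}\quad(1\le j\le2\lfloor M\rfloor).
$$
Comparison with integrals gives
$$
|w|:=\sum_jw_j\le\frac{768}K,\qquad\sum_jw_j^2\le\frac{2^{16}}m.\tag{3}
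$$
Each of the $n$ rows is *active* with probability $t$. The rows are labelled independently according to one of two schemes, both instances of Kingman's paintbox [18].

- In scheme 0, an active row picks one of $m$ labels uniformly.
- In scheme 1, an active row picks label $j$ with probability $w_j$. With probability $1-|w|$ it takes a fresh label of its own.

**Lemma 2.** The schemes can be coupled so that they have the same active rows and, with probability at least $3/4$, the profile of these rows under scheme 1 is obtained from their profile under scheme 0 by merging blocks.

For large $K$, scheme 1 is almost completely diffuse. Its sample is nevertheless the coarser of the two.

### C. Variance

The remaining terms come from the two-point method, expressed through the modulus of Donoho and Liu [21]. Let
$$
\rho(P,Q)=\arccos\sum_i\sqrt{p_iq_i},\qquad\omega_n=\sup\{|F(P)-F(Q)|:\rho(P,Q)\le n^{-1/2}\}.
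$$

**Lemma 3.** For every bounded $F$ we have $|F(P)-F(Q)|\le(1+\sqrt n\,\rho(P,Q))\,\omega_n$. Every estimator based on $n$ samples has worst case risk at least
$$
\frac{\omega_n^2}{32}\ge\frac{(\sup F-\inf F)^2}{288\,n}.
$$

For convex $F$, the same modulus also controls the fluctuations of the MLE, up to its bias (Lemma 10).

## V. Proofs of the upper bounds

### A. Bounding estimators that obey Shannon's inequalities

In this subsection $\hat H$ and $\varepsilon$ are as in Theorem 1, and
$$
\Delta(X)=\hat H(X)-H_n(X),\qquad\ell=\ln n,\qquad\delta=\varepsilon\ell+\frac{\ell^2}{\sqrt n}.
$$
Let $\Delta^*$ be the maximum of $|\Delta|$ over columns with at most three values.

**Lemma 4.** If $W$ and $W'$ take values in a set of $s\ge2$ symbols and differ in $j$ rows, then
$$
|\hat H(W)-\hat H(W')|+|H_n(W)-H_n(W')|\lesssim\Big(\varepsilon+\frac{j\ell}n\Big)\ln s.
$$
Moreover $\Delta^*\lesssim\varepsilon+\ell/\sqrt n$.

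In particular, changing $O(\sqrt n)$ rows changes $\hat H$ and $\Delta$ by $O(\delta)$. The next lemma reduces the alphabet.

**Lemma 5.** For every column $Z$ and every integer $k\ge3$, there is a column $W$ with at most $k$ values such that
$$
\Delta(Z)\le\Delta(W)+\lceil\log_2n\rceil\Big(2\Delta^*+\frac1k\Big).
$$

In the next three lemmas, $n$ exceeds a universal constant $n_0$. The first says that $\hat H$ treats fair coin tosses as independent of any fixed column with few values.

**Lemma 6.** Let $U$ be a column with at most $\sqrt n/(16\log_2n)$ values, and let $B$ be a column of independent fair bits. Then $\hat H(B|U)\ge\ln2-C\delta$ with probability at least $1/2$.

The second lets us prescribe the number of ones in each block.

**Lemma 7.** There is a universal $c_0\in(0,1)$ with the following property. Let $W$ have at most $c_0\sqrt n/\ell^3$ blocks, of sizes $x_i$. Let the numbers $y_i$ satisfy
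$$
|y_i-x_i/2|\le2(\sqrt{x_i\ell}+\ell)\quad\text{for all }i.\tag{4}
$$
Then there is a binary column $A$ that has $y_i+O(\ell)$ ones in block $i$, for each $i$, and satisfies $\hat H(A|W)\ge\ln2-C\delta$.

The third supplies the numbers to prescribe.

**Lemma 8.** Let $x_1,\dots,x_k$ be positive integers with sum $n$, where $k\le\sqrt n$. Let $Q^*$ give mass $x_i/(2n)$ to symbol $i$ and mass $1/2$ to an extra symbol $*$. Two i.i.d. samples of size $n$ from $Q^*$ can be coupled so that their counts $Y_i,Y_i'$ satisfy
$$
\mathbb E\sum_{i=1}^k|Y_i+Y_i'-x_i|\lesssim\sqrt n.
$$

*Proof of Theorem 1.* Comparing $Z$ with a constant column in Lemma 4 gives $\Delta(Z)\lesssim\varepsilon\ell+\ell^2$. This proves (2) for bounded $n$. We may therefore assume that $n\ge n_0$ and that $k=\lfloor c_0\sqrt n/\ell^3\rfloor$ is at least 3.

By Lemmas 4 and 5, there is a column $W$ with at most $k$ values such that
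$$
\Delta(Z)\le\Delta(W)+O\big(\varepsilon\ell+\ell^4/\sqrt n\big).
$$
It remains to prove $\Delta(W)\le C\delta$.

Apply Lemma 8 to the block sizes $x_i$ of $W$. The law $Q^*$ has at most $\lceil\sqrt n\rceil$ symbols. By (1) and the definition of $\varepsilon$, each of the two samples has $\mathbb E|\Delta|\lesssim\varepsilon+\ell/\sqrt n$. Also $Y_i$ is binomial with mean $x_i/2$. By Markov's inequality and Lemma 11, we can fix a realization with three properties:

- both samples have $|\Delta|\lesssim\delta$;
- $\sum_i|Y_i+Y_i'-x_i|\lesssim\sqrt n$;
- the numbers $y_i=Y_i$ satisfy (4).

Let $A$ be the column given by Lemma 7. For $a\in\{0,1\}$, let $W_a$ equal $W$ on the rows where $A=a$, and $*$ elsewhere. Symbol $i$ occurs $Y_i+O(\ell)$ times in $W_1$ and $x_i-Y_i+O(\ell)$ times in $W_0$. After rows are permuted, $W_1$ and $W_0$ therefore differ from the two samples in $O(k\ell+\sqrt n)=O(\sqrt n)$ rows. Lemma 4 gives
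$$
|\Delta(W_0)|+|\Delta(W_1)|\lesssim\delta.\tag{5}
$$

The columns $(W_0,W_1)$ and $(W,A)$ have the same blocks, and $A$ is a function of each $W_a$. The inequality $\hat H(W_0|W_1,A)\le\hat H(W_0|A)$ thus reads
$$
\hat H(W,A)\le\hat H(W_0)+\hat H(W_1)-\hat H(A).
$$
For $H_n$ this is an equality, because given $A$ one of $W_0,W_1$ is constant. Subtracting and using (5),
$$
\Delta(W,A)\le\Delta(W_0)+\Delta(W_1)-\Delta(A)\le C\delta.
$$
Finally, $H_n(A|W)\le\ln2$ and $\hat H(A|W)\ge\ln2-C\delta$, so
$$
\Delta(W)=\Delta(W,A)+H_n(A|W)-\hat H(A|W)\le C'\delta.\qquad∎
$$

*Proof of Corollary 1.* The root mean squared error of $\hat H$ is at least $H(P)-\mathbb E\hat H$. By (2), this is at least $H(P)-\mathbb EH(P_n)-C(1+A)\ell^4/\sqrt n$. The quantity $H(P)-\mathbb EH(P_n)$ is the absolute bias of the MLE. It differs from the root mean squared error of the MLE by at most the standard deviation, which is $O(\ell/\sqrt n)$. The last assertion follows because the worst case error of the MLE is $\gtrsim\ln(1+S/n)$, by Theorem 2. ∎

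### B. Bounding the risk of the MLE for convex functionals

Let $F$ be bounded and convex, and put
$$
b_k(P)=\mathbb E_PF(P_k)-F(P),\qquad e(n)=\sqrt{R_{\mathsf{MLE}}(n)},\qquad c(n)=\sqrt{R_{\mathsf{cvx}}(n)}.
$$
The measure $P_k$ is the average of its leave-one-out versions. Hence $\mathbb E\,G(P_k)$ is nonincreasing in $k$ for every convex $G$. In particular $b_k(P)$ is nonnegative and nonincreasing.

**Lemma 9.** Let $K\ge768$ and $m=Kn$, and let $w$ be as in Section IV-B. For every $P$,
$$
b_m(P)\le3c(n)+\sum_jw_jb_j(P).
$$

**Lemma 10.** If $N\ge2m$, then $\mathbb E_P(F(P_N)-F(P))^2\lesssim b_m(P)^2+\omega_m^2$ for every $P$.

*Proof of Theorem 3, part 1.* We use an absorption argument in the manner of Berens and Lorentz [20]. Put $\gamma=\theta/2$ and $E(n)=\max_{j\le n}j^\gamma e(j)$, which is finite.

In Lemma 9 we have $M=8n/K$, so only indices $j\le n$ occur. Since $b_j(P)\le e(j)$ and $\gamma<1/2$,
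$$
\sum_jw_jb_j(P)\le\frac{64M^{1/3}E(n)}n\sum_{i\le M}i^{-1/3-\gamma}\le\frac{384M^{1-\gamma}E(n)}n\le3072\,K^{\gamma-1}n^{-\gamma}E(n).
$$
Lemma 3 gives $\omega_m\le\omega_n\le\sqrt{32}\,c(n)$. By Lemmas 9 and 10, there is a universal $C_1$ such that
$$
e(N)\le C_1\big(c(n)+K^{\gamma-1}n^{-\gamma}E(n)\big)\qquad\text{whenever }N\ge2Kn.\tag{6}
$$

Choose $K=K(\theta)$ with $2C_1K^{\theta-1}\le1/2$. If $N\ge2K$, take $n=\lfloor N/(2K)\rfloor\ge N/(4K)$ in (6) to obtain
$$
N^\gamma e(N)\le C_1(4K)^\gamma n^\gamma c(n)+\tfrac12E(N).
$$
If $N<2K$, then $e(N)\le\sup F-\inf F\le17c(1)$ by Lemma 3. Maximizing over all sample sizes up to $N$ gives
$$
E(N)\le C_\theta'\max_{n\le N}n^\gamma c(n)+\tfrac12E(N).
$$
This proves part 1, and Corollary 2 follows. ∎

## VI. Proofs of the lower bounds

The upper bounds in Theorem 2 follow from (1), together with the trivial bound $S^{2-2\alpha}$ when $\alpha<1$ and $n<S$. Averaging a concave or convex estimator over permutations of the alphabet does not increase its worst case risk, and the average obeys data processing. So it suffices to bound $R_{\mathsf{DP}}$ from below.

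Lemma 3 gives the lower bounds $\ln^2S/n$, $S^{2-2\alpha}/n$ and $1/n$ in the three cases. When $S<7$, this settles cases 1 and 3. For case 2, compare $(1,0)$ with $(1-q,q)$, where $q=\sin^2(n^{-1/2})$. This gives $\omega_n\ge q^\alpha-q\gtrsim n^{-\alpha}$, which settles case 2 for $S<7$.

Now let $S\ge7$, and let $K$ be a large constant, depending only on $\alpha$. Put
$$
s=\lfloor(S-1)/2\rfloor,\qquad m=Kn\wedge\lfloor s/3\rfloor,
$$
and take $t$ and $w$ from Section IV-B. Then $t\asymp1\wedge S/n$. Define
$$
Q_0=(1-t)\delta_*+tU_m,\qquad Q_1=(1-t)\delta_*+t\Big[(1-|w|)U_s+\sum_jw_j\delta_j\Big].
$$
Here $\delta_z$ is a point mass, $U_r$ is uniform on $r$ symbols, and the terms of each mixture have disjoint supports. There are at most $s$ weights $w_j$, so both distributions fit on $S$ symbols.

A sample from $Q_0$ is given by scheme 0, with the inactive rows carrying $*$. A sample from $Q_1$ is obtained from scheme 1 by sending the fresh labels to independent draws from $U_s$, which only merges blocks further. By Lemma 2, with probability at least $3/4$ the histogram from $Q_1$ is the image of the histogram from $Q_0$ under a map of the alphabet. Lemma 1 now gives
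$$
3\sqrt{R_{\mathsf{DP}}(F)}\ge
\begin{cases}
F(Q_1)-F(Q_0),&F=H\text{ or }F=F_\alpha,\ \alpha<1,\\
F(Q_0)-F(Q_1),&F=F_\alpha,\ \alpha>1.
\end{cases}\tag{7}
$$

### A. Lower bounds for estimation of $H(P)$

By Jensen's inequality and (3),
$$
\sum_jw_j\ln\frac1{w_j}\ge|w|\ln\frac{|w|}{\sum_jw_j^2}\ge|w|\ln m-|w|\ln\frac{2^{16}}{|w|},
$$
where all terms are zero if $w$ is empty. Since $\ln(s/m)\ge1$ and $|w|\le768/K$, for large $K$ we get
$$
H(Q_1)-H(Q_0)\ge t\Big[(1-|w|)\ln\frac sm-|w|\ln\frac{2^{16}}{|w|}\Big]\ge\frac t2\ln\frac sm.
$$
If $m=Kn$, then $t=1$ and $\ln(s/m)\gtrsim\ln(1+S/n)$. Otherwise $t\gtrsim S/n$. In both cases (7) gives $R_{\mathsf{DP}}(H)\gtrsim\ln^2(1+S/n)$.

### B. Lower bounds for estimation of $F_\alpha(P)$

For $0<\alpha<1$ and large $K$,
$$
F_\alpha(Q_1)-F_\alpha(Q_0)\ge t^\alpha s^{1-\alpha}\big[(1-|w|)^\alpha-3^{\alpha-1}\big]\gtrsim S^{1-\alpha}(1\wedge S/n)^\alpha.
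$$
For $1<\alpha<3/2$, Hölder's inequality and (3) give $\sum_jw_j^\alpha\le|w|^{2-\alpha}(2^{16}/m)^{\alpha-1}$. If $S\ge n$, then $t\asymp1$ and $m\asymp n$, so for large $K$
$$
F_\alpha(Q_0)-F_\alpha(Q_1)\ge t^\alpha m^{1-\alpha}\big[1-3^{1-\alpha}-2^{16(\alpha-1)}|w|^{2-\alpha}\big]\gtrsim n^{1-\alpha}.
$$
For $\alpha\ge3/2$ the bound $1/n$ suffices. With (7), this proves Theorem 2. ∎

### C. Lower bounds for estimation of convex functionals

We prove part 2 of Theorem 3. Choose $K=K(\theta,A)\ge768$ with $2C_1\sqrt A\,K^{\theta-1}\le1/2$, and let $N=2Kn$. Provided $C\ge2K$, the hypothesis gives
$$
n^\gamma e(n)\le E(n)\le\sqrt A\,N^\gamma e(N).
$$
Inserting the second inequality into (6) yields $e(N)\le C_1c(n)+\frac12e(N)$. Hence
$$
e(n)\le\sqrt A\,(2K)^\gamma e(N)\le2C_1\sqrt A\,(2K)^\gamma c(n).\qquad∎
$$

## Appendix A. Auxiliary lemmas

We use the inequalities of Hoeffding and Paley–Zygmund, and the following known results.

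**Lemma 11** (Chernoff, Bernstein; see [23]). If $X$ is binomial with mean $\mu$, then $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$ and $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$. For $u>0$,
$$
\mathbb P\big(|X-\mu|>\sqrt{2\mu u}+2u/3\big)\le2e^{-u}.
$$

**Lemma 12** ($L^1$ Berry–Esseen bound [24]). A sum $X$ of i.i.d. copies of a centered variable $\xi$ can be coupled with a centered Gaussian $G$ of the same variance so that $\mathbb E|X-G|\le\mathbb E|\xi|^3/\mathbb E\xi^2$.

**Lemma 13** (Efron–Stein [23, Theorem 3.1]). Let $f$ be a square integrable function of independent variables $Z_1,\dots,Z_k$. If $f_i$ is a function of all of them except $Z_i$, then $\mathsf{Var}(f)\le\sum_i\mathbb E(f-f_i)^2$.

## Appendix B. Proofs of main lemmas

### A. Proof of Lemma 2

Use the same active rows in both schemes, and label them independently. Let $x_1\ge x_2\ge\cdots$ and $y_1\ge y_2\ge\cdots$ be the block sizes in schemes 0 and 1.

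In scheme 0, each of the $m$ labels has a binomial count with mean $1/K$. Since $(x-1)^3\le\binom x2+6\binom x3$ for integers $x\ge1$,
$$
\mathbb E\sum_i(x_i-1)^3\le m\Big(\frac1{2K^2}+\frac1{K^3}\Big)\le\frac M8.
$$
So with probability at least $7/8$ the sum is at most $M$. On this event, $x_i\ge2$ implies $i\le M$ and $x_i\le2(M/i)^{1/3}$.

In scheme 1, fix $i\le M$. Any $i$ of the first $2i$ labels have a binomial total count with mean at least $32i(M/i)^{1/3}\ge32i$. By Lemma 11, the probability that some such total, for some $i$, is at most half its mean is at most
$$
\sum_{i\ge1}4^ie^{-4i}<\tfrac18.
$$
Outside this event, fewer than $i$ of the first $2i$ labels have counts below $16(M/i)^{1/3}$. Hence $y_i\ge16(M/i)^{1/3}$ for all $i\le M$.

With probability at least $3/4$, therefore, $x_i\le y_i$ whenever $x_i\ge2$. Assign each such block of scheme 0 to the $i$-th block of scheme 1. The other blocks of scheme 0 are singletons. The totals agree, so they fill the remaining space exactly. ∎

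### B. Proof of Lemma 3

The quantity $\rho$ is the spherical distance between $\sqrt P$ and $\sqrt Q$, and the great circle arc between them stays in the positive orthant. Cutting the arc into $\lceil\sqrt n\rho\rceil$ pieces proves the first claim. Since $\rho\le\pi/2$, it also gives $\sup F-\inf F\le3\sqrt n\,\omega_n$.

If $\rho(P,Q)\le n^{-1/2}$, the affinity of $P^{\otimes n}$ and $Q^{\otimes n}$ is $\cos^n\rho\ge(1-\frac1{2n})^n\ge\frac12$. By Cauchy–Schwarz, $\sum P^{\otimes n}\wedge Q^{\otimes n}\ge\frac18$. For every $T$,
$$
(T-F(P))^2+(T-F(Q))^2\ge\tfrac12(F(P)-F(Q))^2.
$$
So the average of the risks at $P$ and $Q$ is at least $(F(P)-F(Q))^2/32$. ∎

### C. Proof of Lemma 4

Let $\varphi(j)$ be the value of $\hat H$ on a binary column with $j$ ones. If $j\le a\le n/2$, a set of $j$ rows is the intersection of two sets of $a$ rows. Hence $\varphi(j)\le2\varphi(a)$.

Let $1\le j\le n/8$ and $N\sim\mathsf B(n,j/n)$. The integer mean $j$ is a median of $N$, and $\mathbb P(N>n/2)\le1/4$ by Markov's inequality. So $\mathbb P(j\le N\le n/2)\ge1/4$. Since $\mathbb E(\varphi(N)-h(j/n))^2\le\varepsilon^2$, some $a\in[j,n/2]$ has $\varphi(a)\le h(j/n)+2\varepsilon$. Using $h(j/n)\le(j/n)\ln(en)$, we get
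$$
\varphi(j)\le\frac{2j}n\ln(en)+4\varepsilon.
$$
Any set of rows is a disjoint union of at most 16 sets of size at most $n/8$. So this bound holds for all $j$, with $64\varepsilon$ in place of $4\varepsilon$.

The column $W$ is a function of $W'$ and of $\lceil\log_2(s+1)\rceil$ binary columns that vanish wherever $W=W'$. Each of these has at most $j$ ones. This bounds $\hat H(W)-\hat H(W')$ as claimed, and the roles of $W$ and $W'$ can be exchanged. The same argument applies to $H_n$, with $h(j/n)$ in place of $\varphi(j)$.

Finally, let $W$ have at most three values and empirical distribution $Q$. Let $W'$ be an i.i.d. sample from $Q$, with its rows permuted to agree with $W$ as far as possible. The expected number of disagreements is $O(\sqrt n)$, so
$$
|\Delta(W)|\le\mathbb E|\hat H(W)-\hat H(W')|+\mathbb E|\hat H(W')-H(Q)|\lesssim\varepsilon+\ell/\sqrt n.\qquad∎
$$

### D. Proof of Lemma 5

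Sorting probabilities in order to split off nearly independent bits is an idea used in [19]. Call a block *light* if its size is at most $n/k$. In one round, sort the light blocks of $Z$ by decreasing size. Merge the first with the second, the third with the fourth, and so on. Call the result $Z'$, and let $a_i\ge b_i$ be the sizes in the $i$-th pair. The sorting gives $\sum_i(a_i-b_i)\le n/k$.

Let $V$ equal 1 on the first member of each pair, 2 on the second, and 0 elsewhere. Let $V'=\mathbb 1(V\ne0)$. Then $Z$ and $(Z',V)$ have the same blocks, and $V'$ is a function of $Z'$ and also of $V$. Hence
$$
\hat H(Z)-\hat H(Z')=\hat H(V|Z')\le\hat H(V|V')\le H_n(V|V')+2\Delta^*\le\sum_i\frac{a_i+b_i}n\ln2+2\Delta^*.
$$
On the other hand, $h(p)\ge2p\ln2$ for $p\le1/2$, so
$$
H_n(Z)-H_n(Z')=\sum_i\frac{a_i+b_i}n\,h\Big(\frac{b_i}{a_i+b_i}\Big)\ge\sum_i\frac{2b_i}n\ln2.
$$
Subtracting gives $\Delta(Z)\le\Delta(Z')+2\Delta^*+1/k$.

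A round reduces the number of light blocks from $r$ to at most $\lceil r/2\rceil$. After $\lceil\log_2n\rceil$ rounds at most one remains. There are at most $k-1$ other blocks. ∎

### E. Proof of Lemma 6

We construct a typical sample that almost refines $U$. Let $J$ be the number of values of $U$. Choose an integer $R\ge0$ and a real $v_0\in[24\ell,72\ell]$ with
$$
8Jv_0(2^{R+1}-1)=n.
$$
This is possible because $n/(8J)\ge24\ell$ for large $n$, and consecutive values of $2^{R+1}-1$ have ratio at most 3. Put $v_r=2^rv_0$. Let $Q$ have $8J$ symbols of probability $v_r/n$ at each level $r=0,\dots,R$.

Draw a column $V$ i.i.d. from $Q$, independently of $B$. The pair $(V,B)$ is an i.i.d. sample on at most $16J\log_2n\le\sqrt n$ symbols. Therefore
$$
\mathbb E\big(\hat H(B|V)-\ln2\big)^2\le4\varepsilon^2.
$$
By Lemma 11, with probability at least $1/2$ every symbol of level $r$ has a count in $[v_r/2,2v_r]$, for all $r$. Fix a value of $V$ with this property for which the conditional mean square is at most $8\varepsilon^2$. For this $V$,
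$$
\mathbb P\big(\hat H(B|V)\ge\ln2-4\varepsilon\big)\ge\tfrac12.\tag{8}
$$
Permuting the rows of $V$ does not affect (8).

Regard the blocks of $U$ as $J$ bins of total capacity $n$. Place the blocks of $V$ of levels $R,R-1,\dots,1$ into the bins, in this order. When a block of level $r$ is to be placed, all blocks of level $r-1$ are still unplaced. The free capacity is thus at least $8J\cdot v_{r-1}/2=2Jv_r$. So some bin has free capacity at least $2v_r$, and the whole block fits there. Fill the remaining rows with the blocks of level 0 in any way. These occupy at most $16Jv_0=O(\sqrt n)$ rows.

With the rows of $V$ so arranged, some function $U'$ of $V$ differs from $U$ in $O(\sqrt n)$ rows. Shannon's inequalities give $\hat H(B|U')\ge\hat H(B|V)$. Lemma 4, applied to $U,U'$ and to $(U,B),(U',B)$, gives $\hat H(B|U)\ge\hat H(B|U')-C\delta$. The claim follows from (8). ∎

### F. Proof of Lemma 7

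Let $L=\lceil10^6\ell\rceil$. We cut the blocks of $W$ into *cells*. A block of size $x<L$ is a single cell. For a block of size $x\ge L$, let $R$ be the largest integer with $L(2^{R+1}-1)\le x$, so that $x<L2^{R+2}$. Cut this block into $L$ cells of size $2^r$ at each level $r=0,\dots,R$, and one remainder cell, possibly empty.

Let $U$ be the column whose blocks are the cells. It has $O(c_0\sqrt n/\ell)$ values, so Lemma 6 applies if $c_0$ is small.

Let $B$ be a column of independent fair bits. For a cell, let $\xi$ be the number of ones of $B$ in it minus the number of zeros. With probability $1-o(1)$ the following hold.

1. Every cell of size $s$ has $|\xi|\le\sqrt{6s\ell}$.
2. In every block of size at least $L$, and at every level $r$, the $L$ cells of that level have $\sum|\xi|\ge L2^{r/2}/32$.

The first statement follows from Hoeffding's inequality. For the second, $\mathbb E\xi^4\le3s^2$ and the Paley–Zygmund inequality give $\mathbb P(|\xi|\ge\sqrt s/2)\ge3/16$. So at least $L/16$ of the $L$ cells have $|\xi|\ge\sqrt s/2$, except with probability $e^{-L/32}\le n^{-2}$. A union bound proves the statement.

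Fix a $B$ that satisfies both statements and the conclusion of Lemma 6. If $A$ is obtained by complementing $B$ on any collection of cells, then $(U,A)$ and $(U,B)$ have the same blocks. Hence, whatever cells we choose,
$$
\hat H(A|W)\ge\hat H(A|U)=\hat H(B|U)\ge\ln2-C\delta.
$$
Complementing a cell changes the sign of its $\xi$. It remains to choose the signs.

In a block with $x<L$, both $y$ and the number of ones are $O(\ell)$, so any choice works. In the other blocks we use the following fact. If $|z|\le\sum_j|\xi_j|$, there are signs with
$$
\Big|z+\sum_j\pm\xi_j\Big|\le\max_j|\xi_j|.
$$
To see this, always step toward zero. The running sum reaches or crosses zero, and from then on stays within $\max_j|\xi_j|$ of it.

Start with $z=\xi_{\mathrm{rem}}-(2y-x)$, where $\xi_{\mathrm{rem}}$ belongs to the remainder cell. By (4), statement 1 and $x\ge\ell$,
$$
|z|\le11\sqrt{x\ell}\le22\sqrt{L\ell}\,2^{R/2}\le L2^{R/2}/32.
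$$
Apply the fact at levels $R,R-1,\dots,0$ in turn. After level $r\ge1$, the running sum has absolute value at most $\sqrt{6\cdot2^r\ell}\le L2^{(r-1)/2}/32$. By statement 2, the next step is therefore allowed. The cells of level 0 are single rows, so the final sum has absolute value at most 1. The block then contains $y+O(1)$ ones. ∎

### G. Proof of Lemma 8

A $\mathsf{Poi}(x_i/2)$ variable is a sum of $x_i$ independent $\mathsf{Poi}(1/2)$ variables. Let $G_i$ be centered Gaussian with variance $x_i/2$. By Lemma 12, there are $\mathsf{Poi}(x_i/2)$ variables $N_i$ and $N_i'$ at expected distance $O(1)$ from $x_i/2+G_i$ and $x_i/2-G_i$, respectively. Take these independent across $i$. Then
$$
\mathbb E\sum_i|N_i+N_i'-x_i|\lesssim k.
$$

Consider an i.i.d. sequence with law $(x_i/n)_{i\le k}$. The counts among its first $\mathsf{Poi}(n/2)$ terms have the law of $(N_i)$. The counts among its first $\mathsf B(n,1/2)$ terms have the law of $(Y_i)$. The two lengths differ by $O(\sqrt n)$ in expectation. This couples $(N_i)$ with $(Y_i)$ at expected $\ell_1$ distance $O(\sqrt n)$. Do the same for $(N_i')$ and $(Y_i')$, and glue the couplings. ∎

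### H. Proof of Lemma 9

We transport the two schemes to the alphabet of $P$ by a random relabelling. Niles-Weed and Rigollet [16] used random relabelling for a related purpose.

Let $T$ be a convex estimator with worst case risk $R$ at sample size $n$, and let $Y_1,Y_2,\dots$ be i.i.d. from $P$. For a finite nonnegative vector $u$ with $|u|\le1$, put
$$
Q_u=(1-|u|)P+\sum_ju_j\delta_{Y_j},\qquad\Phi(u)=\mathbb EF(Q_u).
$$
To sample from $Q_u$, let each row pick label $j$ with probability $u_j$ and take the value $Y_j$. Otherwise the row takes a fresh label and a fresh draw from $P$.

Given the labels, each block of equal labels receives an independent value from $P$. So the conditional mean of $T$ is a function $\tau(\Pi)$ of the profile $\Pi$ of the labels, and this function does not depend on $u$. The labels are independent of $(Y_j)$, so the conditional mean of $F(Q_u)$ is $\Phi(u)$. By Jensen's inequality,
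$$
\mathbb E\big(\tau(\Pi)-\Phi(u)\big)^2\le\mathbb E\big(T-F(Q_u)\big)^2\le R.
$$

Merging blocks does not decrease $\tau$. Indeed, if two blocks have sizes $a,b$ and values $Y,Y'$, then
$$
a\delta_Y+b\delta_{Y'}=\frac a{a+b}\,(a+b)\delta_Y+\frac b{a+b}\,(a+b)\delta_{Y'},
$$
and $T$ is convex.

Here $t=1$, so schemes 0 and 1 correspond to $u=(1/m,\dots,1/m)$ and $u=w$. Lemmas 1 and 2 give
$$
F(P)+b_m(P)\le\Phi(w)+3\sqrt R.
$$
Let $P_k$ be the empirical distribution of $Y_1,\dots,Y_k$, and extend $w$ by zeros. As $w$ is nonincreasing,
$$
Q_w=(1-|w|)P+\sum_kk(w_k-w_{k+1})P_k
$$
is a convex combination. Using the convexity of $F$ and $kb_k\le\sum_{j\le k}b_j$,
$$
\Phi(w)-F(P)\le\sum_kk(w_k-w_{k+1})b_k(P)\le\sum_jw_jb_j(P).
$$
Taking the infimum over $T$ completes the proof. ∎

### I. Proof of Lemma 10

Write $X_k=F(P_k)-F(P)$, $b_k=b_k(P)$ and $\omega=\omega_m$. Then $\omega_k\le\omega$ for $k\ge m$. If $\omega=0$, then $F$ is constant, so assume $\omega>0$.

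*Lower deviations.* We use Csiszár's conditioning argument [22]. Suppose that $\mathcal E=\{X_N\le-x\}$ has positive probability, and let $Q=\mathbb E[P_N\mid\mathcal E]$. Convexity gives $F(Q)\le F(P)-x$. By Lemma 3, $x\le\omega(1+\sqrt N\rho(P,Q))$.

The conditional law of the sample has all marginals equal to $Q$. Its Kullback–Leibler divergence from $P^{\otimes N}$ is $-\ln\mathbb P(\mathcal E)$. Hence
$$
-\ln\mathbb P(\mathcal E)\ge ND(Q\|P)\ge-2N\ln\cos\rho(P,Q)\ge N\rho(P,Q)^2.
$$
So $\mathbb P(X_N\le-x)\le e^{-(x/\omega-1)^2}$ for $x\ge\omega$. Integrating gives $\mathbb E(X_N)_-^2\le4\omega^2$.

*Upper deviations.* Since $b_m-b_{2m}\le b_m$, some $k\in(m,2m]$ has $b_{k-1}-b_k\le b_m/m$. The function $(F-F(P))_+^2$ is convex, so
$$
\mathbb E(X_N)_+^2\le\mathbb E(X_k)_+^2\le b_m^2+\mathsf{Var}(X_k).\tag{9}
$$

Fix the sample $Z_1,\dots,Z_k$. For $v\in[-1,\infty)^k$ with $\sum_iv_i=0$ and $\|v\|_2^2\le2$, put $Q_v=\frac1k\sum_i(1+v_i)\delta_{Z_i}$. Since $\sqrt{1+y}\ge1+y/2-y^2/2$ for $y\ge-1$,
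$$
\cos\rho(Q_v,P_k)\ge\frac1k\sum_i\sqrt{1+v_i}\ge1-\frac1k.
$$
As $1-\cos\rho\ge4\rho^2/\pi^2$ on $[0,\pi/2]$, we have $\sqrt k\,\rho(Q_v,P_k)\le\pi/2$. Lemma 3 gives
$$
|F(Q_v)-F(P_k)|\le3\omega.\tag{10}
$$

The point $P_k$ lies in the relative interior of the face spanned by its support. So the restriction of $F$ to this face has a subgradient $g$ at $P_k$, which we normalize by $\sum_ig(Z_i)=0$. Let $P^{(i)}$ be the empirical distribution without $Z_i$. Then
$$
F(P^{(i)})-F(P_k)=a_i+r_i,\qquad a_i=-\frac{g(Z_i)}{k-1},\qquad r_i\ge0.
$$

If $a\ne0$, take $v=-a/\|a\|_2$. The subgradient inequality and (10) give $\frac{k-1}k\|a\|_2\le3\omega$. So $\|a\|_2\le6\omega$ in all cases. Each $P^{(i)}$ is also of the form $Q_v$, so (10) gives $r_i\le9\omega$. Since $\sum_ia_i=0$,
$$
\mathbb E\sum_ir_i=k(b_{k-1}-b_k)\le2b_m.
$$
Lemma 13 now yields
$$
\mathsf{Var}(X_k)\le2\,\mathbb E\|a\|_2^2+2\,\mathbb E\sum_ir_i^2\le72\omega^2+36\omega b_m.
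$$
Together with (9) and the bound on the lower deviations, this proves the lemma. ∎

## References

[1] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Maximum likelihood estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1406.6959.

[2] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[3] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] G. Valiant and P. Valiant, "Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. STOC*, 2011.

[5] L. Paninski, "Estimation of entropy and mutual information," *Neural Comput.*, vol. 15, 2003.

[6] G. A. Miller, "Note on the bias of information estimates," in *Information Theory in Psychology*, 1955.

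[7] S. Zahl, "Jackknifing an index of diversity," *Ecology*, vol. 58, 1977.

[8] P. Grassberger, "Entropy estimates from insufficient samplings," arXiv:physics/0307138.

[9] J. Hausser and K. Strimmer, "Entropy inference and the James–Stein estimator, with application to nonlinear gene association networks," *J. Mach. Learn. Res.*, vol. 10, 2009.

[10] J. Jiao, Y. Han, and T. Weissman, "Bias correction with jackknife, bootstrap, and Taylor series," arXiv:1709.06183.

[11] J. Jiao, Y. Han, I. Fischer-Hwang, and T. Weissman, "Estimating the fundamental limits is easier than achieving the fundamental limits," arXiv:1707.01203.

[12] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," in *Proc. AISTATS*, 2020.

[13] J. Aczél, B. Forte, and C. T. Ng, "Why the Shannon and Hartley entropies are 'natural'," *Adv. Appl. Probab.*, vol. 6, 1974.

[14] H. Berens and R. DeVore, "A characterization of Bernstein polynomials," in *Approximation Theory III*, Academic Press, 1980.

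[15] A. Moitra, W. Perry, and A. S. Wein, "How robust are reconstruction thresholds for community detection?" in *Proc. STOC*, 2016.

[16] J. Niles-Weed and P. Rigollet, "Estimation of Wasserstein distances in the spiked transport model," arXiv:1909.07513.

[17] T. Liang, "Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM," arXiv:1911.00730.

[18] J. F. C. Kingman, "The representation of partition structures," *J. London Math. Soc.*, vol. 18, 1978.

[19] A. Painsky, S. Rosset, and M. Feder, "Large alphabet source coding using independent component analysis," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[20] H. Berens and G. G. Lorentz, "Inverse theorems for Bernstein polynomials," *Indiana Univ. Math. J.*, vol. 21, 1972.

[21] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[22] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

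[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[24] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, 2010.

[25] S. Fujishige, "Polymatroidal dependence structure of a set of random variables," *Inf. Control*, vol. 39, 1978.
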